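# A direct proof of the global convergence bound for the parallel block Jacobi method with greedy dynamic ordering

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kudo, Yasuda and Yamamoto proved that, for a real symmetric matrix with $2p\times 2p$ blocks, each step of the parallel block Jacobi method with greedy dynamic ordering multiplies the sum of squared Frobenius norms of the off-diagonal blocks by at most $1-1/(4p-3)$. We give a direct proof with the same constant, in which their inductive lemma on graph matchings is replaced by a one-line estimate. We also show that the constant is best possible as a bound for a single step.

**Keywords** symmetric eigenvalue problem, block Jacobi method, dynamic ordering, global convergence

## 1. Introduction

Consider the problem of diagonalizing a real symmetric matrix $A$ of order $n$. The block Jacobi method does this by a sequence of orthogonal similarity transformations that annihilate off-diagonal blocks. If $A$ has $2p$ block rows and columns, the block indices can be grouped into $p$ disjoint pairs, which $p$ processors can treat at the same time.

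The speed of the method depends on how the pairs are formed. The *dynamic ordering* of Bečka, Okša and Vajteršic [1] forms them anew at each step, greedily giving priority to blocks of large norm. For the symmetric eigenvalue problem, Yamamoto, Lan and Kudo [2] showed that a step then removes at least the fraction $1/[p(2p-1)]$ of the sum of squared norms of the off-diagonal blocks. Kudo, Yasuda and Yamamoto [3] raised this fraction to $1/(4p-3)$. A related convergence analysis for the singular value decomposition is given in [4].

The proof in [3], which is the only published proof of that bound known to us, has two parts. The first groups the blocks into $2\times2$ arrays, here called *tiles*, to calculate what one step removes. The second bounds this quantity by means of a lemma on greedy matchings in complete graphs, proved by induction.

This note has two purposes. The main one is to show that the tiles suffice for the whole proof. We estimate what *survives* a step: each surviving tile keeps its norm and consists of four blocks that the greedy rule passed over. The other is to show that the one-step constant cannot be improved. The theorem and the use of tiles are due to [3]. Comparing a rejected candidate with the one chosen in its place is the standard idea in the analysis of greedy matching; see [5, 6]. Our simplification consists in making this comparison tile by tile.

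Section 2 defines the method and Section 3 contains the proof, which uses no result from the references. Section 4 examines the constant and compares the proof with other arguments. Section 5 concludes.

## 2. The parallel block Jacobi method with greedy dynamic ordering

Let $p\ge1$. Partition the rows and columns of $A^{(0)}=A$ in the same way into $2p$ nonempty groups, whose sizes may differ. Write $A^{(k)}_{I,J}$ for the $(I,J)$ block of the $k$th iterate. Step $k$, performed in exact arithmetic, consists of two operations.

**Selection** For $\ell=1,\dots,p$ in turn, choose two distinct block indices $X_\ell,Y_\ell$, among those not yet used in this step, so as to maximize

$$
d_\ell=\|A^{(k)}_{X_\ell,Y_\ell}\|_F^2 .
$$

Ties may be broken in any way. The chosen pairs divide $A^{(k)}$ into the tiles

$$
T_{\ell,m}=
\begin{pmatrix}
A^{(k)}_{X_\ell,X_m} & A^{(k)}_{X_\ell,Y_m}\\
A^{(k)}_{Y_\ell,X_m} & A^{(k)}_{Y_\ell,Y_m}
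\end{pmatrix},
\qquad 1\le \ell,m\le p .
$$

**Transformation** For each $\ell$, take any orthogonal matrix $P_\ell$ such that $P_\ell^\top T_{\ell,\ell}P_\ell$ is diagonal. Form $A^{(k+1)}$ by replacing every tile $T_{\ell,m}$ with $P_\ell^\top T_{\ell,m}P_m$.

This is the iteration of [3, Algorithm 1], written in terms of tiles. Every iterate is symmetric and orthogonally similar to $A$.

## 3. Direct proof of the global convergence theorem

The following is [3, Theorem 3].

**Theorem 1** *For every real symmetric $A$, every $p\ge1$ and every $k\ge0$, the iteration of Section 2 satisfies*

$$
\sum_{I\ne J}\|A^{(k+1)}_{I,J}\|_F^2
\le\left(1-\frac1{4p-3}\right)\sum_{I\ne J}\|A^{(k)}_{I,J}\|_F^2 . \tag{1}
$$

*Moreover, every off-diagonal entry of $A^{(k)}$ tends to zero as $k\to\infty$.*

**Proof** Put

$$
S_k=\sum_{I\ne J}\|A^{(k)}_{I,J}\|_F^2,\qquad
D=\sum_{\ell}d_\ell,\qquad
R=\sum_{\ell<m}\|T_{\ell,m}\|_F^2 .
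$$

By symmetry, the diagonal tiles contribute $2D$ to $S_k$ and the other tiles contribute $2R$. The step diagonalizes the former and preserves the Frobenius norms of the latter, so

$$
S_k=2(R+D),\qquad S_{k+1}=2R. \tag{2}
$$

If $\ell<m$, the indices $X_\ell,Y_\ell,X_m,Y_m$ were all available when the $\ell$th pair was chosen. Hence each of the four blocks of $T_{\ell,m}$ has squared norm at most $d_\ell$, and

$$
R\le\sum_{\ell<m}4d_\ell\le4(p-1)D. \tag{3}
$$

By (2), this says that $S_{k+1}\le4(p-1)(S_k-S_{k+1})$, which rearranges to (1).

Thus $S_k\to0$. Each step leaves all diagonal blocks diagonal, so for $k\ge1$ the quantity $S_k$ is the sum of squares of all off-diagonal entries of $A^{(k)}$.

(QED)

The case $p=1$ needs no separate treatment, since $R$ is then an empty sum. The proof also explains the constant $4p-3=4(p-1)+1$: each chosen block accounts for itself and for at most $p-1$ tiles of four blocks.

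## 4. Evaluation of the bound and the proof

**Sharpness of the constant** The estimate (3) is coarse for most matrices, but it loses nothing in the worst case.

**Proposition 2** *Fix $p\ge1$, a block partition and a rule for breaking ties. If $c<1-1/(4p-3)$, there is a real symmetric matrix $A$ for which $S_1>cS_0$.*

**Proof** Let $\varepsilon>0$. Set the upper left entries of $A_{1,2}$ and $A_{2,1}$ to $\sqrt{1+\varepsilon}$. For $I\le2<J$, set the upper left entries of $A_{I,J}$ and $A_{J,I}$ to $1$. Let all other entries of $A$ be zero.

The greedy rule must choose the pair $\{1,2\}$ first, after which only zero blocks are available. Therefore $D=1+\varepsilon$ and $R=4(p-1)$. By (2),

$$
\frac{S_1}{S_0}=\frac{4p-4}{4p-3+\varepsilon},
$$

which exceeds $c$ when $\varepsilon$ is small enough.

(QED)

The proposition concerns one step only. It does not assert that this ratio can persist over many steps.

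**Comparison with other arguments** The proof in [3] also begins with the norm calculation behind (2). It then passes to a weighted complete graph and argues by induction on its order. The inductive step deletes the endpoints of the heaviest edge, counts the deleted edges, introduces their share $t$ of the total weight, and minimizes a lower bound over $t\in[0,1]$. Inequality (3) replaces all of this.

The standard theory of greedy matching suggests two other ways to shorten that proof. The first is to unroll the induction into a charging argument. One assigns each edge to the first chosen edge that meets it, compares their weights, and counts the edges that can be assigned to one chosen edge. This gives $4p-3$ and rests on the same comparisons as (3), so it is the closest relative of our proof. However, it sets up a second grouping of the blocks, in addition to the tiles used for (2). In Section 3 one grouping serves both purposes, so no assignment has to be defined and no incident edges have to be counted.

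The second way is to average over the $2p-1$ pairings of a round robin sweep [7], and then to invoke the theorem that a greedy matching has at least half the maximum weight [5]. This requires two outside facts and yields only the smaller fraction $1/(4p-2)$.

## 5. Conclusion

The convergence bound of Kudo, Yasuda and Yamamoto for the greedy dynamic ordering follows from one observation: measured in squared Frobenius norm, the off-diagonal blocks that survive a step weigh at most $4(p-1)$ times as much as those annihilated. The resulting one-step constant is optimal. A better uniform estimate for this method must therefore treat several steps together or restrict the class of matrices.
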